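# RELAXATION IN ARBITRARY ORDER FOR TWO CLASSES OF INFINITE CONVEX NETWORK FLOW PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas, Hosein and Tseng proved that dual Gauss–Seidel relaxation solves the strictly convex flow problem on a finite network when line searches are inexact and the nodes are taken in any order, each infinitely often. We prove convergence with the same freedom for two classes of infinite networks that admit a feasible flow of finite cost.

In the first class, nodes and arcs form σ-finite measure spaces, flows and conjugate arc costs are integrable, and the strictly convex costs satisfy a growth condition. The condition holds under integrable capacities, and for entropy and power costs on a finite measure. Deficits and flows then converge in $L^1$, and the dual cost converges to its infimum, attained or not. We also bound the error after $k$ passes through the nodes, independently of the length of a pass.

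In the second class, the network is countable, each node has finite total conductance, flows have finite energy, and the costs are quadratic without capacities. Here the flows converge in energy, by an inequality with a sharp absolute constant. Examples show that the growth condition cannot be dropped and that prices need not converge.

**Key words.** infinite networks, network flow, relaxation methods, unrestricted order, products of projections

## 1. Introduction.

Let the nodes and arcs of a directed network form σ-finite measure spaces $(N,\nu)$ and $(A,\mu)$. The notation $j\sim(i,k)$ means that arc $j$ leads from $i$ to $k\ne i$. Both ends depend measurably on $j$, and the arcs meeting a null set of nodes are assumed to form a null set. One end of an arc may be a *ground* point $o\notin N$, at which every function on $N$ is given the value zero. Statements about nodes and arcs hold almost everywhere, and $\|\cdot\|$ is the $L^1$ norm.

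A *flow* is a function $x\in L^1(\mu)$. By the Radon–Nikodym theorem there are unique $Ex,\ |E|x\in L^1(\nu)$ such that, for all bounded measurable $u$,

$$\int_N u\,Ex\,d\nu=\int_A(u_i-u_k)x_j\,d\mu,\qquad \int_N u\,|E|x\,d\nu=\int_A(u_i+u_k)x_j\,d\mu, \tag{1}$$

where $j\sim(i,k)$. We have $|Ex|\le |E||x|$ and $\||E|x\|\le2\|x\|$. For a countable network with counting measure $\nu$ and incidence matrix $(e_{ij})$, we have $(Ex)_i=\sum_j e_{ij}\mu_jx_j$.

Given supplies $b\in L^1(\nu)$ and arc costs $f_j:R\to(-\infty,+\infty]$, the problem is

$$\text{minimize}\quad f(x)=\int_A f_j(x_j)\,d\mu\qquad\text{subject to}\quad Ex=b. \tag{2}$$

*Assumption A.* Each $f_j$ is lower semicontinuous and strictly convex on its domain, and (2) has a feasible flow of finite cost.

*Assumption B.* The conjugates

$$g_j(t)=\sup_\xi\{t\xi-f_j(\xi)\} \tag{3}$$

are real valued, and $j\mapsto g_j(t)$ is integrable for each real $t$.

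Since $f_j(\xi)$ is the supremum of $t\xi-g_j(t)$ over rational $t$, it is jointly measurable and at least $-g_j(0)$. Hence $f$ is well defined. The derivative $\nabla g_j$ exists and is continuous and nondecreasing. Its limits at $-\infty$ and $+\infty$ are the endpoints $l_j$ and $c_j$ of $\operatorname{dom}(f_j)$, called the *capacity bounds*.

A *price* is a measurable function $p:N\to R$. Its *tension* $t=E^Tp$ is given by $t_j=p_i-p_k$ for $j\sim(i,k)$. The dual problem is to minimize over bounded prices the functional

$$q(p)=\int_A g_j(t_j)\,d\mu-\int_N bp\,d\nu. \tag{4}$$

The flow and the *deficit* associated with $p$ are

$$x_j(p)=\nabla g_j(t_j),\qquad d(p)=Ex(p)-b. \tag{5}$$

We call $p$ *regular* if $x(p)$ is integrable. Bounded prices are regular, because $\nabla g_j(t)$ lies between $g_j(t)-g_j(t-1)$ and $g_j(t+1)-g_j(t)$.

The relaxation method picks a node and moves its price until its deficit has shrunk by at least a fixed factor, without changing sign. For finite networks, the main theorem of Bertsekas, Hosein and Tseng [1, Prop. 2.4] requires only that each node be picked infinitely often. It states that (a) the deficits tend to zero, (b) the flows tend to the optimal flow, and (c) the dual costs tend to the optimal value. Its part (d) gives convergence of prices under further hypotheses. Tseng and Bertsekas [2] and Luo and Tseng [3] treated general linear constraints under restrictions on the order, and Kiwiel [4] obtained primal convergence for such constraints in unrestricted order. These results are finite dimensional.

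In infinite dimensions, an unrestricted order is a real obstacle: products of three orthogonal projections in Hilbert space can fail to converge in norm [5], [6]. Moreover, when a countable network is relaxed one node at a time, no finite stretch of iterations visits all nodes, so estimates for a sweep are unavailable.

The best studied infinite case avoids both difficulties. It is a bipartite network whose two sides are relaxed alternately and exactly. With entropy costs this is Sinkhorn's algorithm [7], [8], [9], and other costs are treated in [10]. Our subject is the general network and the unrestricted order of [1]. In §2 we use one additional hypothesis.

*Assumption G.* There are an integrable $w\ge0$ on $A$ and a function $\psi:(0,1]\to(0,\infty)$ such that, for all $j$, $t$, $t'$ and $\varepsilon\in(0,1]$,

$$|t'-t|\le\psi(\varepsilon)\quad\Longrightarrow\quad|\nabla g_j(t')-\nabla g_j(t)|\le\varepsilon\,(w_j+|\nabla g_j(t)|). \tag{6}$$

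Our first result, Proposition 2.6, is that (a), (b) and (c) hold on every network satisfying Assumptions A, B and G, with convergence in $L^1$. No dual optimal solution is needed. The theorem of [1] is recovered as a special case. Proposition 2.7 adds explicit error bounds, which [1] does not provide even for finite networks.

The proof draws on three earlier ideas.

- The descent inequality and the cancellation of opposite deficits come from [1].
- Cai, Altschuler and Diakonikolas [11] bound the total deficit at the end of a sweep by the progress made during it. They treat finite networks with entropy costs, exact steps and one visit to each node. Proposition 2.4 is an inequality of this kind for general costs and for sweeps of arbitrary, even infinite, length.
- Wang [12, Lemma 3.3] compares the finite Sinkhorn iteration with a second run started at a nearly optimal price. That comparison needs nonexpansiveness, which inexact steps lack, so Proposition 2.5 builds the second sequence differently.

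Our second result, in §3, concerns quadratic costs without capacities on countable networks in which each node has finite total conductance. Flows need only be square integrable, so lattices and trees with unit conductances are included. We show that any two iterates satisfy

$$\|x^n-x^m\|_2^2\le4\,[q(p^m)-q(p^n)],\qquad m<n,$$

whatever the network and the order. Convergence in energy follows. Sakai [13] used inequalities of this type for quasi-periodic products of projections, with a constant that depends on the order. When all deficits have one sign, the method is the classical sweeping process of potential theory. To our knowledge, the inequality for deficits of both signs is new.

Section 4 shows that Assumption G cannot be dropped, that prices can oscillate forever, and that the constant 4 is best possible. Some natural problems lie in neither class, such as the cost $|\xi|^3$ on a lattice with unit weights. We prove nothing about them.

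## 2. The relaxation method for integrable flows.

Assumptions A, B and G are in force throughout this section. We begin with three situations in which Assumption G is available.

(i) *The function $c-l$ is integrable.* Let $\omega_j(s)=\sup_t[\nabla g_j(t+s)-\nabla g_j(t)]\le c_j-l_j$. A bounded monotone continuous function is uniformly continuous, so $\omega_j(s)\to0$ as $s\downarrow0$. By dominated convergence there are $s_n>0$ with $\|\omega(s_n)\|\le4^{-n}$. Take $w=\sum_n2^n\omega(s_n)$, and take $\psi(\varepsilon)=s_n$ for some $n$ with $2^{-n}\le\varepsilon$.

(ii) *The measure $\mu$ is finite, and each $f_j$ arises from a single lower semicontinuous strictly convex $\varphi$ by adding an affine function and restricting to a closed interval. For large $|\xi|$ in its domain, $\varphi$ is $C^2$ and $|\xi|\varphi''(\xi)$ is bounded away from zero.* This covers $\xi\log\xi$, and $|\xi|^s$ for all $s>1$.

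To verify (6), put $\Lambda(\xi)=\operatorname{sgn}(\xi)\log(1+|\xi|)$. The function $\Lambda\circ\nabla\varphi^*$ is monotone and continuous, and it is Lipschitz where its absolute value is large. Hence it is uniformly continuous. The functions $\Lambda\circ\nabla g_j$ are truncated translates of it. Since $|\Lambda(\xi')-\Lambda(\xi)|\le\log(1+\varepsilon)$ implies $|\xi'-\xi|\le\varepsilon(1+|\xi|)$, we obtain (6) with $w=1$. For $\xi^2/2$ and $\xi\log\xi$ we can take $\psi(\varepsilon)=\varepsilon/2$.

(iii) *The network is finite, as in* [1]. The flows generated by a run are bounded [1, Prop. 2.2]. Impose finite capacities whose interior contains these flows and the optimal flow. This changes neither the run, nor its dual costs, nor the optimal solutions, and it places us in case (i).

The following duality statement is standard for integral functionals; compare [14].

**PROPOSITION 2.1.** *Problem* (2) *has a unique optimal flow $x^*$, and $\inf_{p\in L^\infty}q(p)=-f(x^*)$.*

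*Proof.* For $T>0$ let $a_j=(\max\{g_j(T),g_j(-T)\}-g_j(0))/T$, which is nonnegative and integrable. By (3),

$$(|x_j|-a_j)^+\le (f_j(x_j)+g_j(0))/T .$$

Since $T$ is arbitrary, the Dunford–Pettis criterion shows that the level sets of $f$ are relatively weakly compact in $L^1$. They are convex, and closed by Fatou's lemma, so they are weakly compact.

It follows that the infimum $\Phi(z)=\inf\{f(x)\mid Ex=z\}$ is attained when finite. The level sets of $\Phi$ are the images under $E$ of those of $f$, so $\Phi$ is proper, convex and lower semicontinuous on $L^1(\nu)$. Its conjugate at $p\in L^\infty$ is

$$\Phi^*(p)=\sup_x\int[t_jx_j-f_j(x_j)]\,d\mu=\int g_j(t_j)\,d\mu,$$

the supremum being attained at $x(p)$. The Fenchel–Moreau theorem gives $\Phi(b)=-\inf q$. Uniqueness follows from strict convexity. QED

Define

$$h_j(t)=g_j(t)+f_j(x_j^*)-x_j^*t\ge0,\qquad H(p)=\int_A h_j(t_j)\,d\mu. \tag{7}$$

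For bounded $p$, (1) gives $H(p)=q(p)+f(x^*)$. We use this identity to define $q$ at unbounded prices, which can arise when infinitely many nodes are relaxed at once. By (6), adding a bounded function to a regular price preserves regularity.

A measurable set $S\subset N$ is *independent* if no arc has both ends in $S$. We need two consequences of the monotonicity of $\nabla g_j$.

First, let $p,p'$ be regular and agree outside an independent set $S$. Let $\sigma=1$ where $p'\ge p$ and $\sigma=-1$ elsewhere. Then

$$d(p')-d(p)=\sigma\,|E|\,|x(p')-x(p)|\quad\text{on }S, \tag{8}$$

and both sides vanish on $S\cap\{p'=p\}$. Indeed, if $u$ vanishes outside $S$ and arc $j$ has an end $i\in S$, then $(E^Tu)_j(x_j(p')-x_j(p))=u_i\sigma_i|x_j(p')-x_j(p)|$. This quantity is zero when $p_i'=p_i$. Now apply (1).

Second, if $p,\bar p$ are regular and $\bar p-p\le M$ for a constant $M\ge0$, then

$$d(\bar p)\ge d(p)\quad\text{on }\{\bar p-p=M\}. \tag{9}$$

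Indeed, let $U$ be a measurable subset of $\{\bar p-p=M\}$. Passing from $p$ to $\bar p$ cannot decrease the flow on arcs leaving $U$, nor increase it on arcs entering $U$. Apply (1) with $u=1_U$.

The method starts from a bounded price $p^0$ and uses a fixed $\delta\in[0,1)$. We write $\theta=1-\delta$.

> *Relaxation iteration.* Given a regular price $p$, choose an independent set $S$. Replace $p$ by a regular price $p'$ that agrees with $p$ outside $S$ and satisfies the following for $i\in S$, where $\beta=d_i(p)$.
>
> If $\beta=0$, then $p_i'=p_i$.
>
> If $\beta>0$, then $p_i'\le p_i$ and $0\le d_i(p')\le\delta\beta$.
>
> If $\beta<0$, then $p_i'\ge p_i$ and $0\ge d_i(p')\ge\delta\beta$.

When $S$ is a single node, this is the iteration of [1]. Let $S^r$ be the set chosen at iteration $r$.

*Assumption C.* Almost every node belongs to $S^r$ for infinitely many $r$.

For $\delta>0$ the iteration can be carried out with any independent $S$. To see this, put $F_i(\lambda)=d_i(p+\lambda1_S)$ for $i\in S$ and rational $\lambda$. By (8) and (6), $F_i$ is nondecreasing and uniformly continuous on bounded sets, so it extends continuously to $R$. On $S$ we have $F(\lambda)\le|E|y^\lambda$, where

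$$y^\lambda=[(E^T1_S)(x(p+\lambda1_S)-x^*)]^+.$$

Since $l\le x^*\le c$, the function $y^\lambda$ decreases to zero as $\lambda\to-\infty$. Thus $F_i(-\infty)\le0$, and likewise $F_i(+\infty)\ge0$. Let $\Delta_i$ be the root of $F_i(\lambda)=\delta d_i(p)$ nearest to zero, and put $\Delta=0$ outside $S$. This function is measurable.

For bounded $u$ vanishing outside $S$ we have $d_i(p+u)=F_i(u_i)$ on $S$. This follows from (8) when $u$ is simple and rational valued, and then in general by uniform approximation. For the truncations $\Delta^n$ of $\Delta$, (8) therefore gives $\|x(p+\Delta^n)-x(p)\|\le\|d(p)\|$. By monotone convergence, $p+\Delta$ is regular and has deficit $\delta d(p)$ on $S$. For $\delta=0$, our results apply whenever the iterations can be carried out.

The argument has two parts. We first show that the total deficit tends to zero, by examining each node at its first relaxation after a given time. We then convert this into convergence of the dual cost, although the prices may be unbounded. We use the notation

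$$t^r=E^Tp^r,\quad x^r=x(p^r),\quad d^r=d(p^r),\quad D^r=\|d^r\|,\quad H^r=H(p^r).$$

Four preliminary results are needed. None of them uses Assumption C.

**PROPOSITION 2.2.** *For all $j$, $t\in R$, $\xi\in\operatorname{dom}(f_j)$ and $\varepsilon\in(0,1]$,*

$$|\nabla g_j(t)-\xi|\le\frac{g_j(t)+f_j(\xi)-\xi t}{\psi(\varepsilon)}+\varepsilon(w_j+|\nabla g_j(t)|). \tag{10}$$

*Proof.* The function $\gamma(u)=g_j(u)+f_j(\xi)-\xi u$ is nonnegative. Put $s=\psi(\varepsilon)$. If $\nabla g_j(t)\ge\xi$, then by (6)

$$\gamma(t)\ge\int_{t-s}^t(\nabla g_j(u)-\xi)\,du\ge s\,[\nabla g_j(t)-\xi-\varepsilon(w_j+|\nabla g_j(t)|)].$$

Otherwise argue in the same way on $[t,t+s]$. QED

**PROPOSITION 2.3.** *Let $p,p'$ be regular and agree outside an independent set. Let $t,t'$ be their tensions, and let $x'=x(p')$. If $H(p)<\infty$ and $(p'-p)\,d(p')\le0$, then*

$$H(p')+\int_A B_j\,d\mu\le H(p),\qquad\text{where } B_j=g_j(t_j)+f_j(x_j')-x_j't_j\ge0. \tag{11}$$

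*Proof.* Since $f_j(x_j')=x_j't_j'-g_j(t_j')$, we have

$$h_j(t_j')+B_j=h_j(t_j)+(x_j'-x_j^*)(t_j'-t_j).$$

Put $\Delta=p'-p$ and $u^n=\Delta1_{\{|\Delta|\le n\}}$. Let $A_n$ be the set of arcs with no end in $\{|\Delta|>n\}$. Independence gives $E^Tu^n=(t'-t)1_{A_n}$. Hence the integral over $A_n$ of the last term above equals $\int u^n d(p')\,d\nu\le0$. Let $n\to\infty$ and use monotone convergence. QED

Proposition 2.3 applies to every relaxation iteration, so $H^r$ is nonincreasing. Take $t=t_j^r$, $\xi=x_j^*$ and $\varepsilon=1/2$ in (10). Rearranging and integrating gives

$$\|w\|+\|x^r\|\le W:=2\left(\|w\|+\|x^*\|+H^0/\psi(1/2)\right). \tag{12}$$

With a general $\varepsilon\in(0,1]$, (10) now gives

$$\|x^r-x^*\|\le H^r/\psi(\varepsilon)+\varepsilon W. \tag{13}$$

In particular, taking $\varepsilon=1/2$, we have $D^r\le2\|x^r-x^*\|\le2W$.

The next inequality is the central estimate. It does not involve the number of iterations between $m$ and $n$.

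**PROPOSITION 2.4.** *The sequence $D^r$ is nonincreasing. Let $m<n\le\infty$, and suppose that the sets $S^r$, $m\le r<n$, cover $N$. Then for $0<\varepsilon\le\theta$,*

$$\theta D^n\le\frac{H^m-H^n}{\psi(\varepsilon)}+2\varepsilon W, \tag{14}$$

*where $D^\infty$ and $H^\infty$ denote limits.*

*Proof.* Let $v^r=|E||x^{r+1}-x^r|$. By (8) and the rules of the iteration,

$$v^r=|d^r|-|d^{r+1}|\ge\theta|d^r|\quad\text{on }S^r. \tag{15}$$

Define $\alpha^r=0$ on $S^r$, and $\alpha^r=|d^r|+v^r-|d^{r+1}|$ elsewhere. Since $|d^{r+1}-d^r|\le v^r$, we have $\alpha^r\ge0$. This function measures the cancellation of deficits at nodes that are not being relaxed.

An arc whose flow changes has exactly one end in $S^r$. Hence the integral of $v^r$ over $N\setminus S^r$ is at most its integral over $S^r$. Together with (15), this gives

$$\|\alpha^r\|\le D^r-D^{r+1}. \tag{16}$$

Thus $D^r$ is nonincreasing, and $\alpha=\sum_{m\le r<n}\alpha^r$ satisfies $\|\alpha\|\le D^m-D^n$.

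Partition $N$ into the sets $T^r=S^r\setminus(S^m\cup\dots\cup S^{r-1})$, $m\le r<n$. Fix $r$ and put $V=v^m+\dots+v^{r-1}$. The nodes of $T^r$ are not relaxed during iterations $m,\dots,r-1$, so the definition of $\alpha$ gives

$$|d^r|\ge|d^m|+V-\alpha\quad\text{on }T^r.$$

The triangle inequality gives

$$|E|(w+|x^r|)\le|E|(w+|x^m|)+V.$$

Let $B^r$ be the function in (11) for the pair $p^r,p^{r+1}$. Applying (10) with $t=t_j^r$ and $\xi=x_j^{r+1}$, we obtain

$$v^r\le|E|B^r/\psi(\varepsilon)+\varepsilon|E|(w+|x^r|).$$

Combine the last three displays with (15). On $T^r$ they yield

$$\theta(|d^m|+V-\alpha)\le|E|B^r/\psi(\varepsilon)+\varepsilon|E|(w+|x^m|)+\varepsilon V.$$

Since $\varepsilon\le\theta$, the terms containing $V$ can be deleted from both sides.

The set $T^r$ is independent, so (11) gives $\int_{T^r}|E|B^r\,d\nu\le\|B^r\|\le H^r-H^{r+1}$. Integrate over $T^r$, sum over $r$, and use (12). The result is

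$$\theta(D^m-\|\alpha\|)\le(H^m-H^n)/\psi(\varepsilon)+2\varepsilon W.$$

The left side is at least $\theta D^n$. QED

Convexity bounds $q(p^r)-q(\bar p)$ in terms of the distance from $\bar p$ to $p^r$. We now show that the distance to $p^0$ can be used instead.

**PROPOSITION 2.5.** *For every bounded price $\bar p$ and every $r$,*

$$q(p^r)\le q(\bar p)+\|\bar p-p^0\|_\infty D^r. \tag{17}$$

*Proof.* Put $M=\|\bar p-p^0\|_\infty$ and $\bar p^0=\bar p$. Let $\bar p_i^{r+1}$ be the point of $[p_i^{r+1}-M,\ p_i^{r+1}+M]$ nearest to $\bar p_i^r$. (This is the play operator of hysteresis theory.) Each $\bar p^r$ is within $M$ of $p^r$ and is therefore regular. Also $\bar p^{r+1}=\bar p^r$ outside $S^r$.

Suppose that $\bar p_i^{r+1}<\bar p_i^r$. Then

$$p_i^{r+1}+M=\bar p_i^{r+1}<\bar p_i^r\le p_i^r+M.$$

So iteration $r$ lowered the price of $i$, and consequently $d_i^{r+1}\ge0$. By (9), $d_i(\bar p^{r+1})\ge0$. Symmetrically, $d_i(\bar p^{r+1})\le0$ wherever $\bar p_i^{r+1}>\bar p_i^r$.

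Proposition 2.3 and induction now give $H(\bar p^r)\le H(\bar p)$. By the convexity of $h_j$ and (1),

$$H(p^r)\le H(\bar p^r)+\int_N(p^r-\bar p^r)\,d^r\,d\nu\le H(\bar p)+MD^r.$$

This is (17). QED

For the statement about prices we use the analogue of condition (19) of [1]. It says that no price is moved past the first zero of its deficit:

$$\text{for every price }\tilde p\text{ between }p^r\text{ and }p^{r+1},\qquad d_i(\tilde p)\ne0\ \text{ wherever }\ \tilde p_i\ne p_i^{r+1}. \tag{18}$$

We can now prove the main result.

**PROPOSITION 2.6.** *Under Assumptions* A, B, C *and* G, *every sequence generated by the relaxation method from a bounded initial price has the following properties.*

(a) $\|d(p^r)\|\to0$.

(b) $\|x^r-x^*\|\to0$.

(c) $q(p^r)\to-f(x^*)=\inf q$.

(d) *Suppose also that* (18) *holds at every iteration and that a bounded optimal price exists. Then $\|p^r-p^*\|_\infty$ is nonincreasing for each such price $p^*$, and every weak-star cluster point of $\{p^r\}$ is optimal. If some subsequence converges in $L^\infty$, as it must when $N$ is finite, then the whole sequence converges to an optimal price.*

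*Proof.* (a) By Assumption C, (14) holds with $n=\infty$ for every $m$. Letting $m\to\infty$ gives $\theta D^\infty\le2\varepsilon W$. Now let $\varepsilon\to0$.

(c) By (a) and (17), $\lim q(p^r)\le q(\bar p)$ for every bounded $\bar p$. Proposition 2.1 then gives $H^r\to0$.

(b) By (c) and (13), $\limsup\|x^r-x^*\|\le\varepsilon W$ for every $\varepsilon\in(0,1]$.

(d) We adapt [1, Prop. 2.3]. Since $H(p^*)=0$, we have $x(p^*)=x^*$ and $d(p^*)=0$. Suppose inductively that $M=\|p^r-p^*\|_\infty$ is finite. Let $\tilde p_i$ be the point of $[p_i^*-M,\ p_i^*+M]$ nearest to $p_i^{r+1}$. Then $\tilde p$ lies between $p^r$ and $p^{r+1}$.

On $\{p^{r+1}>\tilde p\}$ the price was raised, so (8) gives $d(\tilde p)\le d^{r+1}\le0$. On the same set, (9) gives $d(\tilde p)\ge d(p^*)=0$. By (18) this set is null. The set $\{p^{r+1}<\tilde p\}$ is null for the same reason. Hence $\|p^{r+1}-p^*\|_\infty\le M$.

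By the proof of Proposition 2.1, $q$ is a conjugate function, so it is weak-star lower semicontinuous. Cluster points are therefore optimal by (c). For the last assertion, take $p^*$ to be the limit of the subsequence. QED

A *round* is a finite stretch of consecutive iterations whose sets $S^r$ cover $N$. A round may be arbitrarily long and may visit a node many times. If the sets $S^r$ are drawn from a finite family, Assumption C divides the run into rounds.

**PROPOSITION 2.7.** *Suppose that the iterations before $r_k$ form $k\ge1$ consecutive rounds. Let $\bar p$ be any bounded price with $M=\|\bar p-p^0\|_\infty>0$. Then for $0<\varepsilon\le\theta$,*

$$q(p^{r_k})-q(\bar p)\le2WM\left[\frac\varepsilon\theta+\Big(1+\frac{\theta\psi(\varepsilon)}M\Big)^{-k}\right]. \tag{19}$$

*If $\psi(\varepsilon)=\varepsilon/L$ and $K=8LW/\theta^2$, then*

$$q(p^{r_k})-q(\bar p)\le\frac{KM^2+2WM}{k}, \tag{20}$$

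*and after $k$ further rounds $(D^{r_{2k}})^2\le KH^{r_k}/k$.*

*Proof.* Put $r_0=0$, $u_k=q(p^{r_k})-q(\bar p)$ and $D_k=D^{r_k}$. By (17), $u_k\le MD_k\le2WM$.

Set $\lambda=M/(\theta\psi(\varepsilon))$ and $\kappa=2\varepsilon WM/\theta$. Inequality (14) gives $u_k\le\lambda(u_{k-1}-u_k)+\kappa$, that is,

$$(1+\lambda)(u_k-\kappa)\le\lambda(u_{k-1}-\kappa).$$

Iterating proves (19).

Now let $\psi(\varepsilon)=\varepsilon/L$. Taking $\varepsilon=\theta D_k/(4W)$ in (14) gives $D_k^2\le K(u_{k-1}-u_k)$; this is trivial if $D_k=0$. We finish as in [8], [12]. Summing over rounds $k+1,\dots,2k$ proves the bound on $D_{2k}$. If $u_k>0$, then $u_{k-1}\ge u_k+u_k^2/(KM^2)$, and so

$$\frac1{u_k}-\frac1{u_{k-1}}\ge\frac1{KM^2+u_k}\ge\frac1{KM^2+2WM}.$$

The same holds for all earlier rounds, and summation gives (20). QED

## 3. The relaxation method for quadratic arc costs and flows of finite energy.

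In this section $N$ and $A$ are countable and $\nu$ is counting measure. The weight $\mu_j>0$ is the *conductance* of arc $j$. Flows now belong to $L^2(\mu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$. Neither the flows nor the supplies need be summable. Assumptions A, B and G are replaced by the following.

*Assumption Q.* The conductances of the arcs meeting any one node of $N$ have a finite sum. The costs are $f_j(\xi)=\frac12(\xi-a_j)^2$ on $R$, with $a\in L^2(\mu)$. Some $x\in L^2(\mu)$ satisfies $Ex=b$.

The row $E_i=(e_{ij})_{j\in A}$ belongs to $L^2(\mu)$, and $(Ex)_i=\langle E_i,x\rangle$. The network structure enters only through

$$\langle E_i,E_k\rangle\le0\qquad\text{for }i\ne k. \tag{21}$$

The optimal flow $x^*$ is the projection of $a$ on the feasible set. For finitely supported $p$ we have $x(p)=a+\sum_ip_iE_i$, and (7) becomes

$$q(p)+f(x^*)=\tfrac12\|x(p)-x^*\|_2^2. \tag{22}$$

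We start from a finitely supported $p^0$ and relax one node $s^r$ at iteration $r$. The idea is to account separately for downward and upward price movements. Their totals resemble the odometer of the divisible sandpile [15], in which mass of only one sign is moved.

**PROPOSITION 3.1.** *Let Assumption* Q *hold and let $m<n$. Let $y_i$ and $z_i$ be the total amounts by which the price of node $i$ is lowered and raised, respectively, during iterations $m,\dots,n-1$. Then*

$$\|E^Ty\|_2^2+\|E^Tz\|_2^2\le2\,[q(p^m)-q(p^n)], \tag{23}$$

*and consequently*

$$\|x^n-x^m\|_2^2\le4\,[q(p^m)-q(p^n)]. \tag{24}$$

*Proof.* Let $J$ be the set of iterations in $\{m,\dots,n-1\}$ that lower a price. For $r\in J$ let $\lambda_r>0$ be the amount, so that $x^{r+1}=x^r-\lambda_rE_{s^r}$. By (22),

$$q(p^r)-q(p^{r+1})=\tfrac12\lambda_r^2\|E_{s^r}\|_2^2+\lambda_rd_{s^r}^{r+1},\qquad r\in J. \tag{25}$$

We claim that for every node $i$ and $m\le\tau<n$,

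$$(d_i^\tau)^+-(d_i^{\tau+1})^+\ge\begin{cases}\lambda_\tau\langle E_i,E_{s^\tau}\rangle&\text{if }\tau\in J,\\0&\text{if }\tau\notin J.\end{cases} \tag{26}$$

Suppose that $\tau\in J$. If $i=s^\tau$, both deficits are nonnegative and equality holds. If $i\ne s^\tau$, then by (21) the deficit increases by the nonnegative amount $-\lambda_\tau\langle E_i,E_{s^\tau}\rangle$. Its positive part increases by no more than that.

Suppose that $\tau\notin J$. Then the deficit of $s^\tau$ is nonpositive before and after the iteration, and by (21) no other deficit increases. This proves (26).

Fix $r\in J$, take $i=s^r$, and sum (26) over $r<\tau<n$. Since $d_{s^r}^{r+1}\ge0$, we get

$$\sum_{\tau\in J,\ \tau>r}\lambda_\tau\langle E_{s^r},E_{s^\tau}\rangle\le d_{s^r}^{r+1}.$$

Now expand the square of $E^Ty=\sum_{r\in J}\lambda_rE_{s^r}$ and use (25):

$$\begin{aligned}\tfrac12\|E^Ty\|_2^2&=\sum_{r\in J}\Big[\tfrac12\lambda_r^2\|E_{s^r}\|_2^2+\lambda_r\sum_{\tau\in J,\ \tau>r}\lambda_\tau\langle E_{s^r},E_{s^\tau}\rangle\Big]\\&\le\sum_{r\in J}[q(p^r)-q(p^{r+1})].\end{aligned}$$

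The same argument with negative parts bounds $\frac12\|E^Tz\|_2^2$ by the total decrease of $q$ in the iterations that raise a price. Adding the two bounds gives (23). Finally, $x^n-x^m=E^Tz-E^Ty$, which gives (24). QED

Let $R_i\in[0,\infty]$ be the least constant such that $u_i^2\le R_i\|E^Tu\|_2^2$ for all finitely supported $u$. This is the effective resistance from $i$ to the ground and infinity. It is finite if $i$ is connected to the ground or lies in a transient component [16].

**PROPOSITION 3.2.** *Let Assumptions* C *and* Q *hold.*

(a) *We have $\|x^r-x^*\|_2\to0$, $q(p^r)\to-f(x^*)$, and $d_i^r\to0$ for every $i$.*

(b) *If $R_i<\infty$, then*

$$\sum_{r\ge0}|p_i^{r+1}-p_i^r|\le\sqrt{2R_i}\,\|x^0-x^*\|_2.$$

*If every $R_i$ is finite, $p^r$ converges pointwise to a price $p^*$ with $x(p^*)=x^*$.*

*Proof.* (a) The sequence $q(p^r)$ is nonincreasing and bounded below. By (24), $x^r$ converges in $L^2(\mu)$ to some $\bar x$. Each $d_i^r$ therefore converges. Since $|d_i^{r+1}|\le\delta|d_i^r|$ infinitely often, its limit is zero, so $\bar x$ is feasible.

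Moreover, $\bar x-a$ lies in the closed span of the $E_i$, so it is orthogonal to every difference of feasible flows. Hence $\bar x=x^*$. The assertion about $q$ follows from (22).

(b) Take $m=0$ in (23). By (22),

$$(y_i+z_i)^2\le2R_i\left(\|E^Ty\|_2^2+\|E^Tz\|_2^2\right)\le2R_i\|x^0-x^*\|_2^2.$$

Let $n\to\infty$. For the last assertion, pass to the limit on each arc in $x^r=a+E^Tp^r$. QED

*Note.* The proofs of (24) and of part (a) apply unchanged to projections onto countably many hyperplanes of a real Hilbert space, provided that the hyperplanes have a common point and their normals satisfy (21).

## 4. Examples.

In this section $\nu$ is counting measure, and single nodes are relaxed exactly. Such runs are admissible for every $\delta$. We first show that Assumptions A, B and C do not suffice on an infinite network.

**PROPOSITION 4.1.** *Let $\varphi$ be lower semicontinuous and strictly convex, finite and differentiable for large positive arguments, and let its conjugate $\varphi^*$ be real valued. Suppose that $\chi=\nabla\varphi^*$ satisfies*

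$$\limsup_{t\to\infty}\ \chi(t+1)/\chi(t)=\infty. \tag{27}$$

*Then there is a countable network with finite $\mu$, whose arc costs equal $\varphi$ plus affine functions, and a run for which Assumptions* A, B *and* C *hold but conclusions* (a), (b) *and* (c) *of Proposition* 2.6 *all fail.*

*Proof.* Choose $T$ so that $\chi$ is strictly increasing and at least 1 on $[T,\infty)$. By subdividing unit intervals, we see that (27) remains true when the increment 1 is replaced by any positive number. For each $n\ge0$ we can therefore choose $\tau_n\ge T+2n+2$ with

$$\chi(\tau_n+2^{-n-1})\ge2^{n+1}\chi(\tau_n). \tag{28}$$

The nodes are $0,1,2,\dots$. Arc $0$ leads from node $0$ to the ground, and arc $n\ge1$ leads from node $0$ to node $n$. Put

$$\mu_n=2^{-n}/\chi(\tau_n),\qquad g_n(t)=\varphi^*(t+\tau_n-n-1)-\varphi^*(\tau_n-n-1).$$

The corresponding $f_n$ is $\varphi$ plus an affine function. Let $b_0=2$ and $b_n=-2^{-n}$ for $n\ge1$. The only feasible flow is $x_n^*=\chi(\tau_n)$, and arc $n$ carries this flow exactly when its tension is $n+1$.

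For $n+1\ge|t|$ we have $\mu_n|g_n(t)|\le|t|2^{-n}$. Also

$$0\le\mu_nf_n(x_n^*)=\mu_n[(n+1)x_n^*-g_n(n+1)]\le(n+1)2^{-n}.$$

Thus Assumptions A and B hold.

Start from $p^0=0$. At stage $n=1,2,\dots$, relax nodes $1,\dots,n$ and then node $0$. We show by induction that $0\le p_0\le\frac12-2^{-n}$ at the start of stage $n$.

After nodes $1,\dots,n$ are relaxed, arcs $1,\dots,n$ carry their optimal flows. Every other arc has tension $p_0$ and carries a positive flow below its optimal one. Hence

$$d_0\le-\eta,\qquad\text{where }\eta=\mu_0[\chi(\tau_0)-\chi(\tau_0-\tfrac12)]>0.$$

By (28), raising $p_0$ by $2^{-n-1}$ would give $\mu_nx_n\ge2=b_0$, and thus $d_0>0$. The deficit is continuous in $p_0$, so exact relaxation raises $p_0$ by less than $2^{-n-1}$. This completes the induction.

The total deficit is therefore at least $\eta$ at some point of every stage. Since $p_0\le\frac12$ throughout, we also have $\|x^r-x^*\|\ge\eta$ and $H(p^r)\ge\mu_0h_0(\frac12)>0$ for all $r$. QED

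For smooth $\varphi$, condition (27) holds if $\xi\varphi''(\xi)\to0$, because then $\varphi'(C\xi)-\varphi'(\xi)\to0$ for every $C>1$. Case (ii) of §2 applies instead when $\xi\varphi''(\xi)$ stays away from zero.

In particular, consider costs $\xi(\log\xi)^\kappa$ on $[e,\infty)$, with $\kappa>0$, plus affine terms. Relaxation converges for all such problems and runs with finite $\mu$ satisfying Assumptions A, B and C *if and only if $\kappa\ge1$*. Entropy is the borderline case.

*Prices need not converge.* Join node $0$ to each node $n\ge1$ by an arc with weight $4^{-n}$ and cost $\xi^2/2$. Let $b=0$ and $p_n^0=(-1)^n$. Assumptions A, B and G and condition (18) hold, and constant prices are optimal.

At stage $n\ge1$, relax nodes $0,\dots,n-1$ cyclically. The price of node $0$ then tends to the weighted mean of the prices not yet relaxed, namely

$$\sum_{k\ge n}(-4)^{-k}\Big/\sum_{k\ge n}4^{-k}=\tfrac35(-1)^n.$$

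End the stage after the first complete cycle at which $(-1)^np_0>\frac12$. Assumption C holds, and $p_0$ oscillates forever. So part (d) of [1, Prop. 2.4] does not extend to infinite networks without an extra hypothesis. Absorbing $E^Tp^0$ into $a$ gives an example under Assumption Q, which shows that finiteness of the resistances cannot be omitted from Proposition 3.2(b).

*Sharpness of the estimates.* Take two nodes, an arc $(1,2)$ of weight 1, and an arc $(2,o)$ of weight $\eta$. Let both costs be $\xi^2/2$, and let $b=0$.

First let $p^0=(M,M)$ and $\eta=1/k$, where $k\ge\max\{1,M^2\}$. We may take $w=1$ and $L=1$, and then $W\le6$. Each round in the order $2,1$ divides both prices by $1+\eta$. After $k$ rounds,

$$q(p^{r_k})-q(0)=\frac{M^2}{2k}\Big(1+\frac1k\Big)^{-2k}\ge\frac{M^2}{2e^2k}.$$

So the order $M^2/k$ in (20) cannot be improved uniformly over networks.

Next let $p^0=(1-\eta,1)$, and relax node 1 and then node 2. Each step decreases $q$ by at most $\eta^2/2$. The flow on the first arc changes from $-\eta$ to $\eta/(1+\eta)$. Letting $\eta\to0$ shows that the constant 4 in (24) is best possible.
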